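# A One-Quarter Law for Output-Layer Gradient Balancing in Federated Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-balanced replay weights the loss on buffered samples by the ratio of its squared gradient norm to that of the loss on new samples. To save a backward pass, the ratio is measured on the output layer only. However, it has not been known when this shortcut preserves convergence. We show that the answer depends on the output layer's share of each squared gradient norm, and that the critical share is exactly one quarter: 1) above it, training converges on smooth nonconvex losses at the usual rates of gradient descent and SGD, even with stale weights; 2) below it, two strongly convex losses can make training imitate an arbitrary dynamical system at every sufficiently small step size; 3) at a minimizer with condition number $\kappa$, the threshold for local stability is $\frac14\big(\frac{\kappa-1}{\kappa+1}\big)^2$. We also determine the thresholds for other powers of the ratio. For the common inverse ratio, no share below one is safe.

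## 1 Introduction

A client in federated continual learning must weigh new data against a replay buffer. The FedKACE framework of Tan and Liu [1] does so with its Responsive Gradient-Balanced Replay Scheme (RGBRS). The ideal replay weight is $\|\nabla L_{\rm rep}\|^2/\|\nabla L_{\rm task}\|^2$, and the implemented weight uses only the output-layer gradients. In the experiments of [1], the shortcut costs almost no accuracy and reduces the cost of the weight thousands of times.

However, the shortcut creates a feedback loop that observes one layer and acts on all of them. The analysis in [1] treats it as a small error in the value of the weight, which says little about the stability of the loop. We therefore ask: **how much of the gradient must the output layer carry before it can safely set the weight for the whole model?**

We answer this question exactly. Our contributions are three.

1. We prove that any share above $1/4$ gives convergence. The result needs no convexity and no lower bound on gradient norms, and it covers minibatch weights computed during the previous epoch.

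2. We prove that every share below $1/4$ permits arbitrary dynamics, including limit cycles and strange attractors, on smooth strongly convex losses. This happens even when the output-layer weight is arbitrarily close to the ideal weight, and the ideal weight converges on the same losses.

3. We find the threshold for local stability at every condition number, and we show that inverse-ratio weighting has no safe share.

## 2 Related Works

### 2.1 Gradient-Based Loss Weighting

Earlier work is of three kinds. *Proxy methods* compute weights from part of the model. GradNorm [2] uses the last shared layer, VQGAN [3] uses the last decoder layer, and Sener and Koltun [4] use gradients with respect to a shared representation. *Sufficient conditions* are unified by Hu, Ho and Yu [5], who derive convergence when the update aligns with the gradient of a surrogate objective. Our Lemma 1 determines when an output-layer weight gives such alignment. *Impossibility results* include that of Boudou et al. [6], who show that only positively affine aggregation preserves monotonicity for all convex losses. That criterion rejects both the ideal and the implemented weight, so it cannot separate them.

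The closest analysis is that of [1]. Its Lemma 1 observes that the weight equals $1$ at equilibrium, which is why we measure progress by the unweighted sum. Its Theorem 1 gives an error bound with contraction coefficient $\mu-2GL_{\mathcal Q}$. Here $\mu$ is the strong convexity constant, $G$ bounds the replay gradient, and $L_{\mathcal Q}$ is a Lipschitz constant of the ideal weight. At an equilibrium with Hessian $H$ and replay gradient $u\ne0$, that weight has gradient $2Hu/\|u\|^2$. Hence $L_{\mathcal Q}\ge2\mu/G$, the coefficient is negative, and the bound does not imply convergence. We know of no earlier convergence threshold for an output-layer proxy.

### 2.2 Nonconvergent Learning Dynamics

*Cycles* are known for the heavy-ball method with aggressive tuning [7], for games [8], and for federated averaging with nonconvex losses [9]. *Universality* is known for learning in matrix games [10]. Our examples need only two strongly convex losses and persist as the step size vanishes.

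Several ideas in the proofs have earlier sources. Approximating arbitrary diffeomorphisms by return maps follows the notion of universal dynamics in [11]. Placing eigenvalues on the imaginary axis by a rank-one term, and then prescribing the nonlinear dynamics, goes back to Fiedler and Poláčik [12]. With full gradients, Lemma 1(a) is the classical monotonicity of $g\mapsto\|g\|^pg$. The constant $|p|/(p+2)$ also governs $L^{p+2}$-dissipativity of elliptic operators [13]. Stability of $MH$ for all $H\succ0$ is a classical matrix problem [14], and the stochastic descent argument follows [15].

## 3 Notation and Problem Formulation

We study the local training of one client in one round. Let $L_1=L_{\rm task}$ and $L_2=L_{\rm rep}$ be functions of $\theta\in\mathbb R^d$. Let $P\neq0,I$ be the projection onto the output-layer coordinates. The full-gradient rule corresponds to $P=I$, which Lemma 1 and Theorem 1 also allow. Write
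$$F=L_1+L_2,\qquad g_i=\nabla L_i,\qquad a_i=\|Pg_i\|,\qquad a=(a_1,a_2).$$

Fix an exponent $p>-1$ with $p\ne0$, and any $\Lambda>1$. Let $\Psi(a)$ be $(a_2/a_1)^p$ clipped to $[1/\Lambda,\Lambda]$, extended continuously to the axes, with $\Psi(0)=1$. Clipping enforces the compact weight range assumed in [1], and it is inactive in our counterexamples. RGBRS is the case $p=2$ of
$$\theta_{j+1}=\theta_j-\eta\big(g_1(\theta_j)+\lambda_jg_2(\theta_j)\big),\qquad \lambda_{j+1}=\Psi(a(\theta_j)),\qquad\lambda_0=1.\tag{1}$$
Its small-step limit is the flow
$$\dot\theta=-\big(g_1+\Psi(a)g_2\big).\tag{2}$$

With the convention $0/0=1$, define the **output-layer share** and the **critical share** by
$$\mathrm{sh}(\theta)=\min_{i=1,2}\frac{\|Pg_i(\theta)\|^2}{\|g_i(\theta)\|^2},\qquad s_p=\Big(\frac p{p+2}\Big)^2.$$
For RGBRS, $s_2=1/4$.

## 4 Methodology

### 4.1 Convergence above the Critical Share

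A linearization shows where the threshold comes from. Near a critical point of $F$ at which $g_2=u$ and $Pu\neq0$, the flow (2) agrees to first order with
$$\dot\theta=-M\nabla F,\qquad M=I+p\,uv^\top,\qquad v=Pu/\|Pu\|^2.\tag{3}$$
On a plane containing $u$ and $v$, the symmetric part of $M$ has eigenvalues $1+\frac p2\pm\frac{|p|}{2\sqrt{\mathrm{sh}}}$. Both are positive exactly when $\mathrm{sh}>s_p$. Our first theorem shows that the same condition suffices far from equilibrium.

Appendix A.1 states the assumptions. They allow $L$-smooth nonconvex losses, gradient noise of variance $\sigma^2$, and norm estimates that are $\tau$ steps old with further mean squared error $e^2$. Iteration (1) has $\tau=1$ and $\sigma=e=0$.

**Theorem 1 (Convergence above the Critical Share).** *Let $s_p<s\le1$. There are $c,C>0$, depending only on $p,\Lambda,s$, such that the following holds under Assumptions 1 and 2 whenever $0<\eta\le c/(L\tau)$.*

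*(a) If $\mathrm{sh}(\theta_j)\ge s$ almost surely for all $j<J$, then*
$$\frac1J\sum_{j<J}\mathbb E\|\nabla F(\theta_j)\|^2\le C\Big(\frac{F(\theta_0)-\inf F}{\eta J}+\eta L\sigma^2+e^2\Big).$$

*(b) If $\sigma=e=0$ and $\mathrm{sh}\ge s$ on $\{F\le F(\theta_0)\}$, then $F(\theta_{j+1})\le F(\theta_j)-c\eta\|\nabla F(\theta_j)\|^2$ for all $j$.*

Appendix A.3 gives the proof. Thus (1) has rate $O(1/J)$, and a linear rate if $F$ is strongly convex. The minibatch version, with norms taken from the previous epoch's averaged gradients, has rate $O(1/\sqrt J)$ when an epoch has $\lceil\sqrt J\rceil$ steps.

The theorem also suggests a remedy for a small share. Give the feature extractor the step size $\beta\eta$. After its coordinates are rescaled by $\sqrt\beta$, the condition for $p=2$ becomes $\beta\|(I-P)g_i\|^2\le(3-\varepsilon)\|Pg_i\|^2$ for some $\varepsilon>0$.

### 4.2 Universal Dynamics below the Critical Share

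Below $s_p$, a positive definite Hessian $H$ can give $MH$ a purely imaginary spectrum. Training then rotates around the minimizer without approaching it. Small perturbations of the losses preserve strong convexity, but their effects accumulate over many rotations. We use them to prescribe the motion. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d-1}$.

**Theorem 2 (Universality below the Critical Share).** *Let $0<s<s_p$ and let $d\ge4$ be even. There is $\kappa=\kappa(p,s,d)$ with the following property. Let $\varphi$ be any smooth orientation-preserving diffeomorphism of $\mathbb R^{d-1}$ with $\varphi(\mathbb B)\subset\operatorname{int}\mathbb B$, and let $r\ge1$ and $\varepsilon>0$. Then there are smooth losses with $I\preceq\nabla^2L_i\preceq\kappa I$ on $\mathbb R^d$, and an affine embedding $\iota:\mathbb B\to\mathbb R^d$, such that:*

*(a) Every orbit of (2) from $\iota(\mathbb B)$ returns to $\iota(\mathbb B)$. In the coordinates given by $\iota$, the first-return map $R$ satisfies $\|R-\varphi\|_{C^r(\mathbb B)}<\varepsilon$.*

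*(b) For all sufficiently small $\eta$ and every $\theta_0=\iota(x_0)$, the polygonal path through the iterates of (1) makes infinitely many laps. The laps end at points $\iota(x_1),\iota(x_2),\dots$ with $\|x_{n+1}-\varphi(x_n)\|<\varepsilon$. Moreover, $\inf_j\|\nabla F(\theta_j)\|>0$.*

*(c) On a sublevel set of $F$ containing all these orbits and paths, $\mathrm{sh}>s$, and both the output-layer weight and the full-gradient weight lie within $\varepsilon$ of $1$.*

Appendix A.6 gives the proof. The choice $\varphi(x)=x/2$ yields an attracting periodic orbit. Hyperbolic attractors persist under $C^1$ perturbation [16]. So a planar map with a Plykin attractor, times a contraction of a line, gives the flow a strange attractor with only four parameters.

Part (c) shows that a small error in the weight gives no protection. The two weights are almost equal, yet the full-gradient rule converges linearly on these losses by Theorem 1. Tighter clipping does not help either, since $\Lambda>1$ is arbitrary.

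For the flow, Lemma 1 also settles the boundary case. **Some pair of smooth losses has a nonconstant periodic orbit inside $\{\mathrm{sh}\ge s\}$ if and only if $s<s_p$.**

### 4.3 The Threshold at a Given Condition Number

Good conditioning lowers the share needed near a minimizer by an explicit factor.

**Theorem 3 (Local Stability Threshold).** *Let the losses be $C^2$ near a point $\theta^*$ with $\nabla F(\theta^*)=0$ and $Pg_2(\theta^*)\ne0$. Suppose $\nabla^2F(\theta^*)$ is positive definite with condition number at most $\kappa$, and put*
$$s_{p,\kappa}=\Big(\frac p{p+2}\cdot\frac{\kappa-1}{\kappa+1}\Big)^2.$$

*(a) If $\mathrm{sh}(\theta^*)>s_{p,\kappa}$, then $(\theta^*,1)$ is a locally exponentially stable fixed point of (1) for all sufficiently small $\eta$.*

*(b) For every $0<s<s_{p,\kappa}$, there are strongly convex quadratics on $\mathbb R^2$ satisfying these hypotheses with $\mathrm{sh}(\theta^*)=s$, for which the fixed point is unstable for all sufficiently small $\eta$.*

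Appendix A.7 gives the proof.

### 4.4 The Inverse Ratio

The exponent $p=-1$ equalizes the two weighted gradient norms. This is the target of GradNorm with asymmetry parameter zero [2], and it is the form of the VQGAN weight [3]. With full gradients and no clipping, the flow moves along $-g_1/\|g_1\|-g_2/\|g_2\|$ and increases neither loss. Hiding an arbitrarily small part of the gradient removes this guarantee.

**Proposition 1 (No Safe Share for the Inverse Ratio).** *Let $p=-1$ and $s<1$. Take any smooth scalar equation $z^{(n)}=\Phi(z,\dots,z^{(n-1)})$ and any compact subset of its phase space. There are smooth strongly convex losses on $\mathbb R^{1+n}$, with the first coordinate as output layer, whose flow (2) reproduces this equation exactly, up to a positive time change, on a linear copy of that set. On this copy, $\mathrm{sh}>s$.*

Appendix A.8 gives the proof.

## 5 Worked Examples

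We report no experiments. The two examples below have $p=2$ and can be checked by hand. By Appendix A.7, a minimizer with Hessian $H$ is unstable for all small $\eta$ whenever $\operatorname{tr}(MH)<0$.

**Two quadratics.** Let the first coordinate be the output layer, and take
$$L_{1,2}=\tfrac14\theta^\top H\theta\mp u^\top\theta,\qquad u=\begin{pmatrix}1\\2\end{pmatrix},\qquad H=\begin{pmatrix}2&-4\\-4&9\end{pmatrix}.$$
The share at the minimizer is $1/5$. The matrix $MH$ has trace $-1$ and determinant $6$, so nearby iterates spiral outward.

**A two-layer classifier.** Use the logit $h\,w^\top x$, with output layer $h\in\mathbb R$ and features given by $w\in\mathbb R^2$, and sum the cross-entropy over samples. The new chunk has eight positive and four negative samples at $x=(1,6)$, and two positive samples at $x=(1,-6)$. The buffer has one negative sample at $x=(1,-6)$.

The point $h=\sqrt{\ln2}$, $w=(\sqrt{\ln2},0)$ predicts $2/3$ at both inputs, so it minimizes $F$ globally. With $z_\pm=(1,1,\pm6)^\top$, the replay gradient is a multiple of $z_-$, and $H=\frac23\ln2\,(4z_+z_+^\top+z_-z_-^\top)$. Hence $\operatorname{tr}(MH)=\frac23\ln2\,(190-196)<0$, and this minimizer is unstable.

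## 6 Limitations

The thresholds are worst-case statements. A particular network can converge with a share below $1/4$, and the losses in Theorem 2 are specially constructed. Theorem 3 is local, and we do not determine the global threshold at a fixed condition number. We analyze plain and stochastic gradient steps within one round, so the results do not cover server aggregation or the AdamW optimizer used in the experiments of [1].

## 7 Conclusion

The output layer can safely set the RGBRS weight when its share of each squared gradient norm stays a fixed margin above one quarter. Any smaller lower bound on the share permits arbitrary dynamics, even for strongly convex losses and an almost exact weight. For other exponents the critical share is $p^2/(p+2)^2$, which reaches one at the inverse ratio.

## References

[1] S. Tan, X. Liu. Knowledge-aware evolution for task-free streaming federated continual learning with arbitrary class overlap. arXiv:2601.19788, 2026.

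[2] Z. Chen, V. Badrinarayanan, C.-Y. Lee, A. Rabinovich. GradNorm: gradient normalization for adaptive loss balancing in deep multitask networks. ICML, 2018.

[3] P. Esser, R. Rombach, B. Ommer. Taming transformers for high-resolution image synthesis. CVPR, 2021.

[4] O. Sener, V. Koltun. Multi-task learning as multi-objective optimization. NeurIPS, 2018.

[5] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

[6] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

[7] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[8] A. Letcher. On the impossibility of global convergence in multi-loss optimization. arXiv:2005.12649, 2020.

[9] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.

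[10] G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.

[11] D. Turaev. Maps close to identity and universal maps in the Newhouse domain. Comm. Math. Phys., 2015.

[12] B. Fiedler, P. Poláčik. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. Proc. Roy. Soc. Edinburgh A, 1990.

[13] A. Cialdea, V. Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. J. Math. Pures Appl., 2005.

[14] A. Ostrowski, H. Schneider. Some theorems on the inertia of general matrices. J. Math. Anal. Appl., 1962.

[15] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[16] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*, Chapters 17–18. Cambridge University Press, 1995.

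## Appendix A: Theorem Proofs

Theorem 1 rests on Lemma 1, and Theorem 2 rests on Lemmas 2 and 3.

### A.1 Assumptions

These assumptions are used only in Theorem 1.

**Assumption 1 (Smoothness).** The gradients $g_1,g_2$ are $L$-Lipschitz, and $F$ is bounded below.

**Assumption 2 (Noisy Gradients and Stale Weights).** From a fixed $\theta_0$, the iterates satisfy
$$\theta_{j+1}=\theta_j-\eta\big(g_1(\theta_j)+\lambda_jg_2(\theta_j)+\xi_j\big).$$
The pair $(\theta_j,\lambda_j)$ is adapted to a filtration $(\mathcal F_j)$, with $\mathbb E[\xi_j\mid\mathcal F_j]=0$ and $\mathbb E\|\xi_j\|^2\le\sigma^2$. Each $\lambda_j$ is either the default value $1$ or equals $\Psi(\hat a_j)$, where
$$\|\hat a_j-a(\theta_j)\|\le2Lm_j+e_j,\qquad m_j=\max_{(j-\tau)_+\le i\le j}\|\theta_i-\theta_j\|,\qquad\mathbb Ee_j^2\le e^2,$$
for an integer $\tau\ge1$.

For example, suppose an epoch has $n$ steps and minibatch gradients are conditionally unbiased with variance at most $\sigma_0^2$. Let $\hat a_j$ hold the norms of the previous epoch's mean output-layer gradients. Then the assumption holds with $\tau=2n$, $\sigma=(1+\Lambda)\sigma_0$ and $e^2=2\sigma_0^2/n$.

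### A.2 Proof of Lemma 1

**Lemma 1 (Descent and Sensitivity).** *Suppose $\mathrm{sh}(\theta)\ge s\ge s_p$. Put $\gamma=1+\frac p2-\frac{|p|}{2\sqrt s}\in[0,1]$ and $D=g_1+\Psi(a)g_2$.*

*(a) We have $\langle\nabla F,D\rangle\ge(\gamma/\Lambda)\|\nabla F\|^2$. Even if $\gamma=0$, the left side is positive whenever $\nabla F\ne0$.*

*(b) There is $C_0=C_0(p,\Lambda,s)$ such that $|\Psi(\hat a)-\Psi(a)|\,\|g_2\|\le C_0\|\hat a-a\|$ for all $\hat a\in[0,\infty)^2$. Also $\|D\|\le(1+C_0)\|\nabla F\|$.*

**Proof.** (a) If some $a_i=0$, then $g_i=0$ and the claim is immediate. Otherwise put $\alpha_i=a_i^p$ and $\alpha=\min(\alpha_1,\alpha_2)$, and consider
$$E=\langle g_1+g_2,\alpha_1g_1+\alpha_2g_2\rangle-\gamma\alpha\|g_1+g_2\|^2.$$
Let $z_i=(a_i,\|(I-P)g_i\|)\in\mathbb R^2$. Then $\|z_i\|=\|g_i\|$ and $\langle g_1,g_2\rangle\ge-\langle z_1,z_2\rangle$. The coefficient of $\langle g_1,g_2\rangle$ in $E$ is $\alpha_1+\alpha_2-2\gamma\alpha\ge0$. Hence, with $\mathcal T(x,y)=x^p(x,y)$,
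$$E\ge\langle z_1-z_2,\mathcal T(z_1)-\mathcal T(z_2)\rangle-\gamma\alpha\|z_1-z_2\|^2.$$

The segment $[z_1,z_2]$ lies in the convex sector $\{x>0,\ x^2\ge s(x^2+y^2)\}$. The symmetric part of the Jacobian of $\mathcal T$ is
$$x^p\begin{pmatrix}1+p&py/(2x)\\py/(2x)&1\end{pmatrix}.$$
Its least eigenvalue is $x^p\big(1+\frac p2-\frac{|p|}2\sqrt{1+y^2/x^2}\big)$, which is at least $\gamma\alpha$ on the segment. Integrating along the segment gives $E\ge0$.

Dividing by $\alpha_1$, we obtain
$$\langle\nabla F,g_1+\lambda g_2\rangle\ge\gamma\min(1,\lambda)\|\nabla F\|^2\tag{4}$$
at $\lambda=\alpha_2/\alpha_1$. This also holds at $\lambda=1$. Both sides are affine in $\lambda$ between these two values, and $\Psi(a)$ lies between them. The stated bound follows.

Now let $\gamma=0$ and $\nabla F\ne0$. If $z_1=z_2$, then $D=\nabla F$. Otherwise the open segment lies either in the interior of the sector or on a boundary ray. In the first case the least eigenvalue is positive. In the second, the Jacobian multiplies the segment's direction by $(1+p)x^p>0$. So the left side of (4) is positive at both values of $\lambda$, and hence between them.

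(b) The function $\Psi$ is homogeneous of degree zero. It is constant near the axes, so it is Lipschitz on the unit quarter circle. For $a,\hat a\ne0$, the first claim follows from
$$\Big\|\frac{\hat a}{\|\hat a\|}-\frac a{\|a\|}\Big\|\le\frac{2\|\hat a-a\|}{\|a\|},\qquad\|g_2\|\le\frac{\|a\|}{\sqrt s}.$$
If $a=0$, then $g_2=0$. If $\hat a=0$, use $|\Psi-1|\le\Lambda$. For the second claim, take $\hat a=(a_2,a_2)$ and note that $|a_1-a_2|\le\|\nabla F\|$. ∎

### A.3 Proof of Theorem 1

Put $c_0=\gamma/\Lambda>0$, $G_j=\nabla F(\theta_j)$ and $D_j=g_1(\theta_j)+\lambda_jg_2(\theta_j)$. Let $D_j^\circ$ be the direction $D$ of Lemma 1 at $\theta_j$, or $G_j$ if the default weight is used. Let $r_j=D_j-D_j^\circ$. Whenever $\mathrm{sh}(\theta_j)\ge s$, Lemma 1 gives
$$\langle G_j,D_j^\circ\rangle\ge c_0\|G_j\|^2,\qquad\|D_j^\circ\|\le(1+C_0)\|G_j\|,\qquad\|r_j\|\le C_0(2Lm_j+e_j).\tag{5}$$
Below, $C$ denotes constants that depend only on $p,\Lambda,s$ and not on $c$.

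(a) Let $S=\sum_{j<J}\mathbb E\|G_j\|^2$ and $S'=\sum_{j<J}\mathbb E\|r_j\|^2$. Both are finite, since the weights are bounded and the gradients are Lipschitz. By (5), $\sum_{j<J}\mathbb E\|D_j\|^2\le C(S+S')$. Cauchy–Schwarz and Doob's inequality give
$$\mathbb Em_j^2\le2\eta^2\tau\sum_{(j-\tau)_+\le i<j}\mathbb E\|D_i\|^2+32\eta^2\tau\sigma^2.$$
Summing over $j$ yields $S'\le C[(\eta L\tau)^2(S+S')+\eta^2L^2\tau\sigma^2J+e^2J]$. For small $c$, this implies
$$S'\le C\,[c^2S+\eta L\sigma^2J+e^2J].\tag{6}$$

Since $F$ is $2L$-smooth,
$$\mathbb EF(\theta_{j+1})\le\mathbb EF(\theta_j)-\eta\,\mathbb E\langle G_j,D_j\rangle+L\eta^2(\mathbb E\|D_j\|^2+\sigma^2).$$
Also $\langle G_j,D_j\rangle\ge\frac{c_0}2\|G_j\|^2-\frac1{2c_0}\|r_j\|^2$. Summing over $j$ gives
$$\frac{c_0}2S\le\frac{F(\theta_0)-\inf F}\eta+\frac{S'}{2c_0}+Cc(S+S')+\eta L\sigma^2J.$$
Insert (6). For small $c$, the multiples of $S$ on the right are absorbed on the left, which proves (a).

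(b) Put $C_1=2+C_0$. We prove by induction that step $j$ gives the stated decrease and satisfies $\|D_j\|\le C_1\|G_j\|$. If this holds for all $i<j$, then $\theta_j$ is in the sublevel set, so (5) applies. Moreover, $\|G_{i+1}\|\ge(1-2C_1\eta L)\|G_i\|$ for $i<j$. If $4C_1c\le1$, it follows that $\|G_i\|\le2\|G_j\|$ for $(j-\tau)_+\le i<j$.

Therefore $\|r_j\|\le4C_0C_1c\|G_j\|\le\frac{c_0}2\|G_j\|$ for small $c$. This gives $\|D_j\|\le C_1\|G_j\|$ and
$$F(\theta_{j+1})\le F(\theta_j)-\eta\big(c_0/2-C_1^2c\big)\|G_j\|^2.$$
The bracket is at least $c$ when $c$ is small. ∎

### A.4 Proof of Lemma 2

**Lemma 2 (Placing the Spectrum).** *Let $0<s<s_p$, and let $Q_*$ be a real monic polynomial of degree $d\ge2$ with $Q_*(0)>0$. For every real monic $Q$ of degree $d$ near $Q_*$, there are a diagonal $H\succ0$ and $u,v\in\mathbb R^d$, depending continuously on $Q$, such that $M=I+p\,uv^\top$ satisfies*
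$$\det(zI+MH)=Q(z),\qquad v^\top u=1,\qquad\|u\|^2\|v\|^2<1/s.$$

**Proof.** Fix distinct positive $\beta_2,\dots,\beta_{d-1}$. Take $\beta_d=B$ large and $\beta_1=Q(0)/\big((1+p)\beta_2\cdots\beta_d\big)$. Define $\nu_j$ by the partial fraction expansion
$$\frac{Q(z)}{\prod_j(z+\beta_j)}=1+p\sum_j\frac{\nu_j\beta_j}{z+\beta_j},\qquad p\nu_j=\frac{Q(-\beta_j)}{\beta_j\prod_{l\ne j}(\beta_l-\beta_j)}.$$
Setting $z=0$ gives $\sum_j\nu_j=1$.

For $Q=Q_*$ and $B\to\infty$, we have $p\nu_1\to1+p$, $p\nu_d\to-1$, and $\nu_j\to0$ for the other indices. Hence
$$\sum_j|\nu_j|\to\frac{p+2}{|p|}=s_p^{-1/2}<s^{-1/2}.$$
Fix $B$ so that the $\beta_j$ are distinct and $\sum_j|\nu_j|<s^{-1/2}$. Both properties persist for $Q$ near $Q_*$.

Put $H=\operatorname{diag}(\beta_j)$, $u_j=|\nu_j|^{1/2}$ and $v_j=\operatorname{sign}(\nu_j)|\nu_j|^{1/2}$. Then $v^\top u=1$ and $\|u\|\|v\|=\sum_j|\nu_j|$. The matrix determinant lemma gives
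$$\det(zI+MH)=\prod_j(z+\beta_j)\cdot\Big(1+p\sum_j\frac{u_jv_j\beta_j}{z+\beta_j}\Big),\tag{7}$$
which equals $Q(z)$. ∎

### A.5 Proof of Lemma 3

Let $H,M$ be as in Lemma 2. Suppose $A=-MH$ has distinct eigenvalues $\mathrm i\omega_k$ for $k=\pm1,\dots,\pm d/2$, with real $\omega_{-k}=-\omega_k$, and that
$$|2\omega_k-\omega_l-\omega_m|\ge1/2\quad\text{unless }k=l=m.\tag{8}$$
Write $e^{tA}=\sum_ke^{\mathrm i\omega_kt}q_k\ell_k^\top$, where $q_{-k}=\bar q_k$ and $\ell_{-k}=\bar\ell_k$. Put $M(t)=e^{-tA}Me^{-tA^\top}$. Call $b\in\mathbb R^d$ *admissible* if $q_k^\top b\ne0$ for all $k$.

**Lemma 3 (Steering in Any Direction).** *For admissible $b$ and any $w\in\mathbb R^d$, the function*
$$\alpha_{b,w}(t)=\sum_k\frac{\ell_k^\top w}{(\ell_k^\top M\ell_k)(q_k^\top b)}\,e^{2\mathrm i\omega_kt}$$
*is well defined and real. Moreover, $\alpha_{b,w}(t)M(t)b-w$ is a trigonometric polynomial whose frequencies all have modulus at least $1/2$.*

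**Proof.** Let $\ell=\ell_k$ and $\omega=\omega_k$. From $\ell^\top MH=-\mathrm i\omega\ell^\top$ we get
$$\ell^\top M\ell=-\mathrm i\omega\,\ell^\top H^{-1}\ell,\qquad(H+\mathrm i\omega I)\ell=-p(u^\top\ell)Hv.$$
So $\ell^\top M\ell$ is a nonzero multiple of $\sum_j\beta_jv_j^2/(\beta_j+\mathrm i\omega)^2$. The imaginary part of this sum is $-2\omega\sum_j\beta_j^2v_j^2/(\beta_j^2+\omega^2)^2\ne0$. Thus $\alpha_{b,w}$ is well defined. It is real because its terms come in conjugate pairs.

Next,
$$M(t)b=\sum_{l,m}e^{-\mathrm i(\omega_l+\omega_m)t}(\ell_l^\top M\ell_m)(q_m^\top b)\,q_l.$$
In the product with $\alpha_{b,w}$, the terms with $k=l=m$ sum to $\sum_kq_k\ell_k^\top w=w$. Condition (8) covers all other terms. ∎

### A.6 Proof of Theorem 2

We may shrink $\varepsilon$ so that the $2\varepsilon$-neighborhood of $\varphi(\mathbb B)$ lies in $\mathbb B$. The parameters are chosen in this order: a large even $N$, a small $\delta$, a large $\Gamma$, and a small $\eta$.

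**Step 1: a long periodic orbit.** Let $\omega_1=1+1/N$ and $\omega_k=4^{k-1}$ for $2\le k\le d/2$, allowing $N=\infty$.

We first check (8) at $N=\infty$. Suppose $2\omega_k=\omega_l+\omega_m$ with $|\omega_l|\ge|\omega_m|$. If $|\omega_l|>|\omega_k|$, the right side is zero or has modulus at least $3|\omega_k|$, which is impossible. Hence $|\omega_l|\le|\omega_k|$, and this forces $k=l=m$. All other combinations are nonzero integers, so (8) holds for large $N$.

Apply Lemma 2 to $Q_N=\prod_{k=1}^{d/2}(z^2+\omega_k^2)$, with $Q_*=Q_\infty$. The resulting $H,u,v,A$, and suitably normalized eigenvectors, converge as $N\to\infty$. In particular, $\|e^{tA}\|$ is bounded uniformly in $t$ and in large $N$.

Fix $\zeta\in\mathbb R^d$ with all $\ell_k^\top\zeta\ne0$ at $N=\infty$, and hence for large $N$. Identify $V=\zeta^\perp$ with $\mathbb R^{d-1}$, and let $\Pi$ be the orthogonal projection onto $V$. Put $\bar\theta=A^{-1}\zeta$ and $T=2\pi N$, so that $e^{TA}=I$.

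The orbit $e^{tA}\bar\theta$ has least period $T$. Indeed, the frequency $\omega_2=4$ forces a period to be $2\pi m/4$ with $m$ an integer. The frequency $\omega_1$ then forces $4N\mid m(N+1)$, and $\gcd(4N,N+1)=1$.

Define
$$\Theta(t,y)=e^{tA}(\bar\theta+y),\qquad t\in\mathbb R/T\mathbb Z,\quad y\in V.$$
On $y=0$ this map is injective, and its differential $(\dot t,\dot y)\mapsto e^{tA}(\dot t\zeta+\dot y)$ is invertible. By compactness it gives smooth coordinates on a tube around the orbit, which we take to avoid the origin. In these coordinates the field $A\theta$ is $\partial/\partial t$. Along the orbit, the differential of the coordinate $y$ is $\Pi e^{-tA}$.

**Step 2: the target field.** An orientation-preserving diffeomorphism of Euclidean space is smoothly isotopic to the identity. So $\varphi$ is the time-one map of a smooth field $X(\rho,x)$ on $[0,1]\times V$, which we may take to vanish for $\rho$ near $0$ and $1$. Approximate $X$ in $C^{r+1}$ on a compact neighborhood of the orbits from $\mathbb B$. At the cost of changing $\varphi$ by less than $\varepsilon/4$ in $C^r(\mathbb B)$, we may assume that $X$ is polynomial in $x$, with smooth coefficients that still vanish for $\rho$ near $0$ and $1$.

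No $q_k^\top$ vanishes on $V$, since otherwise $A$ would have the real eigenvector $\zeta$. So the vectors admissible at $N=\infty$ are dense in $V$. Powers of linear forms span the polynomials, and finite-dimensional spans are closed. Hence $X$ is a finite sum
$$X(\rho,x)=\sum_{(b,w,\psi)}w\,\psi'(\rho,b^\top x).$$
Here $b\in V$ is admissible, $w\in V$, the prime is the derivative in the second argument, and each $\psi$ is smooth and vanishes for $\rho$ near $0$ and $1$. These vectors $b$ stay admissible for large $N$, and the coefficients of $\alpha_{b,w}$ stay bounded.

**Step 3: a strongly convex total loss.** Let $\chi$ be a smooth compactly supported cutoff on $V$, equal to $1$ near the orbits of $X$ from $\mathbb B$. For $0\le t\le T$, set
$$U(t,x)=-\chi(x)\sum_{(b,w,\psi)}\alpha_{b,w}(t)\,\psi(t/T,b^\top x).$$
This is smooth on $(\mathbb R/T\mathbb Z)\times V$, and its $x$-derivatives are bounded uniformly in $N$. For small $\delta$, define
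$$f(\Theta(t,\delta x))=\frac{\delta^2}TU(t,x),\qquad F(\theta)=\tfrac12\theta^\top H\theta+f(\theta),$$
with $f=0$ outside the tube. The chain rule gives
$$\nabla f=\frac\delta Te^{-tA^\top}\nabla_xU+O_N(\delta^2),\qquad\|\nabla^2f\|\le\frac CT+O_N(\delta),\tag{9}$$
where $C$ does not depend on $N$. The remainder in the first formula is $\delta^2$ times a smooth function of $(\delta,t,x)$, so its bound also holds for derivatives in $(t,x)$.

For large $N$ and then small $\delta$, we have $\frac12H_\infty\preceq\nabla^2F\preceq2H_\infty$ everywhere. Here $H_\infty$ is the matrix at $N=\infty$, and it depends only on $p,s,d$. The only critical point of $F$ is the origin.

**Step 4: the return map.** Consider $\dot\theta=-M\nabla F=A\theta-M\nabla f$. By (9), in the coordinates $(t,x)$ it reads
$$\dot t=1+O_N(\delta),\qquad\dot x=-\tfrac1T\,\Pi M(t)\nabla_xU+O_N(\delta).$$
Use $\rho=t/T$ as time. In the region where $\chi=1$, Lemma 3 gives
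$$\frac{dx}{d\rho}=X(\rho,x)+\sum_\Omega e^{\mathrm i\Omega T\rho}Z_\Omega(\rho,x)+O_N(\delta).\tag{10}$$
The sum has a bounded number of terms, each with $|\Omega|\ge1/2$. The functions $Z_\Omega$ and their derivatives are bounded on this region uniformly in $N$.

First omit the last term of (10). Along a solution, $dx/d\rho$ is bounded, so integration by parts shows that each oscillating term has integral $O(1/T)$ over any subinterval. By Gronwall's inequality, solutions from $\mathbb B$ stay within $O(1/T)$ of those of $X$. In particular, they remain where $\chi=1$.

The $x$-derivatives of the right side are uniformly bounded, so the variational equations bound the time-one maps in $C^{r+1}(\mathbb B)$. By Arzelà–Ascoli, these maps converge in $C^r(\mathbb B)$ to the time-one map of $X$ as $N\to\infty$.

Now fix a large $N$ and then a small $\delta$. Since $\Theta$ is injective and $t$ increases along orbits, the time-one map of (10) is the first-return map to the disc $\iota(x)=\bar\theta+\delta x$, $x\in\mathbb B$. It is within $\varepsilon/2$ of the original $\varphi$ in $C^r(\mathbb B)$.

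**Step 5: the two losses.** The vectors $v$ and $u-v/\|v\|^2$ are orthogonal. After an orthogonal change of coordinates, the first lies in the range of $P$ and the second in its kernel. Then
$$v=\frac{Pu}{\|Pu\|^2},\qquad\frac{\|Pu\|^2}{\|u\|^2}=\frac1{\|u\|^2\|v\|^2}>s.$$
Define
$$L_1=\tfrac12F-\Gamma u^\top\theta,\qquad L_2=\tfrac12F+\Gamma u^\top\theta.\tag{11}$$

Let $K$ be a sublevel set of $F$ that contains a neighborhood of the closed tube. It is compact. As $\Gamma\to\infty$, Taylor expansion gives, in $C^{r+1}(K)$,
$$\Psi(a)=\bigg(\frac{\|Pu+P\nabla F/(2\Gamma)\|}{\|Pu-P\nabla F/(2\Gamma)\|}\bigg)^p=1+\frac p\Gamma v^\top\nabla F+O(\Gamma^{-2}).$$
Consequently,
$$g_1+\Psi(a)g_2=\nabla F+(\Psi(a)-1)\big(\tfrac12\nabla F+\Gamma u\big)=M\nabla F+O(1/\Gamma).$$
A transverse return map depends continuously on the field, so (a) holds for large $\Gamma$. Part (c) holds because $g_1/\Gamma\to-u$ and $g_2/\Gamma\to u$ uniformly on $K$.

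Multiplying both losses by a constant only rescales time. We can thus arrange $I\preceq\nabla^2L_i\preceq\kappa I$, where $\kappa$ is four times the condition number of $H_\infty$.

**Step 6: the discrete iteration.** By (a), orbits from $\iota(\mathbb B)$ stay in a compact subset of the tube, and their return times are bounded by some $T'$. While the iterates remain in $K$, each step has length $O(\eta)$. Hence $\lambda_j=\Psi(a(\theta_j))+O(\eta)$ for $j\ge1$.

Assign time $j\eta$ to $\theta_j$. On every interval of length $2T'$, the polygonal path satisfies the integral form of (2) with error $O(\eta)$, including the contribution of the first step. Suppose the path is at $\iota(x_n)$. By Gronwall's inequality, it stays within $O(\eta)$ of the orbit through this point for time $2T'$, and in particular stays in the tube.

The current lap ends when the lifted coordinate $t$ has first advanced by $T$. By transversality, this happens at a point $\iota(x_{n+1})$ with $x_{n+1}=R(x_n)+O(\eta)$. The constants do not depend on $n$ or $x_n$. For small $\eta$ we get $\|x_{n+1}-\varphi(x_n)\|<\varepsilon$, so $x_{n+1}\in\mathbb B$ and the argument repeats. The path remains in a compact set that avoids the origin, which proves (b). ∎

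### A.7 Proof of Theorem 3

Let $H=\nabla^2F(\theta^*)$ and $u=g_2(\theta^*)=-g_1(\theta^*)$, and define $v,M$ by (3). At $\theta^*$ we have $\nabla\log a_2=\nabla^2L_2\,v$ and $\nabla\log a_1=-\nabla^2L_1\,v$. The Jacobian of (1) at $(\theta^*,1)$ is therefore
$$\begin{pmatrix}I-\eta H&-\eta u\\p\,v^\top H&0\end{pmatrix}.$$
A nonzero number $1+\eta z$ is an eigenvalue exactly when $\det\big(zI+H+\frac p{1+\eta z}uv^\top H\big)=0$. As $\eta\to0$, one eigenvalue tends to $0$. By Hurwitz's theorem, the other $d$ are $1-\eta\mu+o(\eta)$, where $\mu$ ranges over the eigenvalues of $MH$.

So for small $\eta$, the fixed point is exponentially stable if every $\operatorname{Re}\mu>0$, and unstable if some $\operatorname{Re}\mu<0$. This argument does not require $H$ to be invertible.

(a) We first show that $MH$ has no eigenvalue on the imaginary axis. Let $\beta_j$ be the eigenvalues of $H$, with extremes $\beta_-$ and $\beta_+$. In an orthonormal eigenbasis, put $\nu_j=u_jv_j$. Then $\sum_j\nu_j=1$ and $\sum_j|\nu_j|\le\mathrm{sh}(\theta^*)^{-1/2}$. By (7), we must show for real $\omega$ that
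$$\sum_j\nu_jW(\beta_j)\ne0,\qquad W(\beta)=1+\frac{p\beta}{\beta+\mathrm i\omega}.$$
For $\omega=0$, the sum is $1+p\neq0$.

For $\omega\ne0$, the function $W$ maps $(0,\infty)$ onto an open semicircle with endpoints $1$ and $1+p$. An arc shorter than a semicircle lies in the closed disc whose diameter is its chord. Hence $|W(\beta_j)-m|\le\varrho$, where
$$m=\tfrac12\big(W(\beta_+)+W(\beta_-)\big),\qquad\varrho=\tfrac12|W(\beta_+)-W(\beta_-)|.$$
Direct calculation shows that $m\neq0$ and
$$\frac\varrho{|m|}=\frac{|p\omega|(\beta_+-\beta_-)}{\big|2(1+p)\beta_+\beta_--2\omega^2+\mathrm i\omega(p+2)(\beta_++\beta_-)\big|}\le\sqrt{s_{p,\kappa}}.$$
Therefore
$$\Big|\sum_j\nu_jW(\beta_j)-m\Big|\le\sqrt{s_{p,\kappa}/\mathrm{sh}(\theta^*)}\;|m|<|m|,$$
and the sum is nonzero.

The same argument applies to every matrix on the segment from $H$ to $\beta_+I$, so no eigenvalue crosses the imaginary axis along this segment. At its end, the eigenvalues of $\beta_+M$ are $\beta_+$ and $(1+p)\beta_+$. Thus every eigenvalue of $MH$ has positive real part.

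(b) Let $P$ select the first coordinate, and take $u=(1,\sqrt{1/s-1})^\top$. The symmetric part of $M$ has eigenvalues $1+\frac p2\pm\frac{|p|}{2\sqrt s}$. Let $H$ have the same eigenvectors, with eigenvalue $\kappa$ for the minus sign and $1$ for the plus sign. Take $L_{1,2}=\frac14\theta^\top H\theta\mp u^\top\theta$ and $\theta^*=0$. Then
$$\operatorname{tr}(MH)=\frac{(p+2)(\kappa+1)}2-\frac{|p|(\kappa-1)}{2\sqrt s}<0,$$
so $MH$ has an eigenvalue with negative real part. ∎

### A.8 Proof of Proposition 1

Write $\theta=(x,y)\in\mathbb R\times\mathbb R^n$ and $H=\operatorname{diag}(1,\dots,n)$. Choose $b\in\mathbb R^n$ with nonzero entries and $1/(1+\|b\|^2)>s$. By the Vandermonde determinant, $b,Hb,\dots,H^{n-1}b$ are linearly independent. A linear change of coordinates therefore puts $(-H,b)$ in controllable companion form. So for a suitable smooth, compactly supported $\psi$, the equation $\dot y=-Hy+b\psi(y)$ is the given equation on the given compact set.

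Let $\chi:\mathbb R\to[0,1]$ be a smooth cutoff equal to $1$ near $0$, and put
$$F=\tfrac12Bx^2+x\chi(x)\psi(y)+\tfrac12y^\top Hy.$$
If $\chi$ has small support, then $\nabla_y^2F\succeq I/2$. For large $B$, a Schur complement then shows that $F$ is strongly convex. Define the losses by (11) with $u=(1,b)$.

On $x=0$ we have $\nabla F=(\psi,Hy)$. For large $\Gamma$, the weight there is $\lambda=(\Gamma-\psi/2)/(\Gamma+\psi/2)$, so $(\lambda-1)\Gamma=-(1+\lambda)\psi/2$. Hence
$$-(g_1+\lambda g_2)=-\frac{1+\lambda}2(\nabla F-\psi u)=\frac{1+\lambda}2\big(0,\,-Hy+b\psi(y)\big).$$
This is the required equation up to a positive time change. As $\Gamma\to\infty$, the share tends to $1/(1+\|b\|^2)>s$ uniformly on the compact set. ∎
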